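# Undecidability of Assembling SMODELS Programs from Module Libraries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we ask which ground SMODELS programs can be built from a finite library of modules in the architecture of Oikarinen and Janhunen. Library modules may be copied, renamed and joined, output atoms may be hidden, and the result must be modularly equivalent to a given target. Although all objects involved are finite and propositional, the question is undecidable for every fixed target that has a stable model. It is also undecidable whether a library is *universal*, that is, whether every module can be built from it. Both results hold for libraries consisting of one normal module without positive body literals. Moreover, there is a fixed module from which an undecidable set of targets can be built. Two decidable cases locate the difficulty. Both problems are decidable for libraries containing an equality constraint, and universality is decidable if recursion between modules is forbidden.

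**Keywords:** answer set programming, module library, modular equivalence, functional completeness, undecidability

## 1 Introduction

In *answer set programming* (ASP), a problem is described by a logic program whose stable models represent its solutions. Oikarinen and Janhunen (2008) showed how such programs can be written in parts. Their modules communicate through input and output atoms and are combined by a *join*, which allows negative recursion between modules. Their *module theorem* determines the stable models of a join from those of its parts. Their *modular equivalence* tells when one part can replace another.

One motivation they give for this architecture is the re-use of code from *module libraries*, and they provide a linker for ground modules. A user of a library faces an obvious question: *can the program that I need be linked together from copies of the modules that I have?* The designer of a library faces another: *can every program be obtained in this way?* To our knowledge, neither question has been studied.

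There is reason to expect easy answers. A ground module is described by a finite table, like a Boolean gate or a Boolean constraint, and both questions are decidable for gates and for constraints. We show that they are undecidable for modules, even if the library has only one member.

The paper is organized as follows. In Section 2, we review the corresponding questions for other kinds of components. Section 3 recalls modules and periodic tilings.

In Section 4, we define assemblies and present our main result, the *library theorem*. It turns a tile set into a single module. If the tiles can cover a torus, every module can be assembled from this one. Otherwise, every assembly has either no stable models or more than a prescribed number of them. Undecidability follows for universality and for each fixed target that has a stable model. We also obtain undecidability for a fixed library and a varying target.

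In Section 5, we identify two features of the architecture on which the result depends. The first is that two modules cannot share an output atom. If the library contains a constraint that makes two atoms agree, both questions become decidable. The second is recursion between modules. Without it, universality becomes decidable. Section 6 concludes the paper.

## 2 Completeness aspects of component libraries

For Boolean gates, Post (1941) gave an effective criterion for a finite set of gates to generate all Boolean functions. For relations over a finite domain, the analogue of a circuit is a *primitive positive definition*, that is, an existentially quantified conjunction. Definability in this sense is decidable by the results of Geiger (1968) and Bodnarchuk et al. (1969). Lagerkvist and Nordh (2019) study definitions whose quantified variables are uniquely determined, so that the number of solutions is preserved. They show that a set of relations defines all relations in this stricter sense if and only if it does so in the ordinary sense.

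Undecidability is known for two other kinds of systems. In the first, components have memory. Completeness is undecidable for finite automata (Kratko 1964), and so is data-flow synthesis from libraries of transducers (Lustig and Vardi 2009). In the second, values cannot be duplicated. Cook and Bruck (2005) show that implementability is undecidable for networks of relations in which each internal wire connects exactly two ports.

Within ASP, the module theorem has been extended to disjunctive programs (Janhunen et al. 2009) and to the general theory of stable models (Babb and Lee 2012). Moura and Damásio (2014) use renaming and hiding operators to compose modules with common outputs. These works determine the meaning of a given composition. We ask whether a composition with a given meaning exists.

## 3 Preliminaries: SMODELS program modules

### 3.1 Modules, joins, and modular equivalence

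We follow Oikarinen and Janhunen (2008). A *module* is a quadruple $\mathbb P=\langle R,I,O,H\rangle$. Here $R$ is a finite set of ground weight and choice rules (Simons et al. 2002), which include the normal rules $a\leftarrow B,{\sim}C$. The finite sets $I$, $O$, $H$ of *input*, *output* and *hidden* atoms are pairwise disjoint. Their union $\mathrm{At}(\mathbb P)$ contains the atoms of $R$, and no input occurs in a head. Inputs and outputs are *visible*.

A set $M\subseteq\mathrm{At}(\mathbb P)$ is a *stable model* of $\mathbb P$, written $M\in\mathrm{SM}(\mathbb P)$, if it is a stable model of $R\cup\{a.\mid a\in M\cap I\}$. We call $M\cap I$ its *input*.

The *positive dependency graph* of a set of rules has an edge from each positive body atom of a rule to each head atom of that rule. The *join* $\mathbb P_1\sqcup\dots\sqcup\mathbb P_n$ is defined if

1. the output signatures are pairwise disjoint,
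2. no hidden atom of one module belongs to another, and
3. no strongly connected component (SCC) of the positive dependency graph of all the rules contains outputs of two modules.

The rules, outputs and hidden atoms of the join are obtained by taking unions. Its inputs are the remaining atoms.

**Theorem 3.1 (Module theorem; Oikarinen and Janhunen 2008).** *Suppose that $\mathbb P=\mathbb P_1\sqcup\dots\sqcup\mathbb P_n$ is defined and $M\subseteq\mathrm{At}(\mathbb P)$. Then $M\in\mathrm{SM}(\mathbb P)$ if and only if $M\cap\mathrm{At}(\mathbb P_i)\in\mathrm{SM}(\mathbb P_i)$ for every $i$.*

The *multiplicity* of a set $X$ of visible atoms is the number of stable models with visible part $X$. Two modules are *modularly equivalent*, written $\mathbb P\equiv_{\mathrm m}\mathbb Q$, if they have the same inputs, outputs and multiplicities. A module has the *EVA property* if its rules for hidden atoms have exactly one stable model for each interpretation of the visible atoms.

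### 3.2 Periodic tilings

A *tile* $t$ has four edge colours $t_w,t_e,t_s,t_n$ (west, east, south, north). A *tile set* is a finite nonempty set of tiles. A *tiling* of $\mathbb Z^2$, or of a torus $\mathbb Z_m\times\mathbb Z_n$, places a tile at each position so that adjacent edges have equal colours. We identify tilings of tori with doubly periodic tilings of the plane. In particular, $m$ and $n$ may be replaced by any multiples.

**Theorem 3.2 (Gurevich and Koryakov 1972).** *It is undecidable whether a given tile set tiles some torus.*

## 4 SMODELS module libraries

We first define what it means to build a module from a library. We then state the library theorem and its consequences, give the construction behind it, and compare it with earlier results.

### 4.1 Assembling programs from a library

**Definition 4.1.** An *instance* $\sigma\mathbb P$ of $\mathbb P=\langle R,I,O,H\rangle$ is obtained by replacing each atom $a$ by an atom $\sigma(a)$, where $\sigma$ is injective on $O\cup H$ and $\sigma(I)\cap\sigma(O\cup H)=\emptyset$. Weights of literals that become equal are added.

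We say that the input $a$ of the instance *reads* the atom $\sigma(a)$. Several inputs may read the same atom, but an instance cannot read its own outputs. An interpretation $M$ is a stable model of $\sigma\mathbb P$ if and only if $\sigma^{-1}(M)\in\mathrm{SM}(\mathbb P)$.

**Definition 4.2.** A *library* $\mathcal L$ is a finite set of modules. An *assembly* over $\mathcal L$ is a join of one or more instances of its members, in which some outputs may afterwards be declared hidden. It is *hierarchical* if its instances can be ordered so that none reads an output of a later one.

The library *assembles* $\mathbb Q$ if some assembly over it is modularly equivalent to $\mathbb Q$. It is *universal* if it assembles every module. We add the word *hierarchically* when only hierarchical assemblies are allowed.

By Theorem 3.1, the multiplicities of an assembly depend only on its wiring and on the multiplicities of its instances. Hence instances can be replaced by suitably renamed copies of equivalent assemblies, provided that the join remains defined. It does so if the new rules have no positive body literals at all. It also does so if the outer assembly is hierarchical, since a positive cycle then stays within one copy.

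**Example 4.3.** Consider a gate, a choice, and an equality constraint:

$$
\begin{aligned}
\mathbb{NOR}&=\langle\{z\leftarrow{\sim}x,{\sim}y.\},\{x,y\},\{z\},\emptyset\rangle,\\
\mathbb{CH}&=\langle\{\{a\}\leftarrow.\},\emptyset,\{a\},\emptyset\rangle,\\
\mathbb{EQ}&=\langle\{f\leftarrow a,{\sim}b,{\sim}f.\ \ f\leftarrow b,{\sim}a,{\sim}f.\},\{a,b\},\emptyset,\{f\}\rangle.
\end{aligned}
$$

Hierarchical assemblies over $\{\mathbb{NOR}\}$ are Boolean circuits, so they have one stable model for each input. Recursion gives more. The instances $a\leftarrow{\sim}a'$ and $a'\leftarrow{\sim}a$, with $a'$ hidden, assemble $\mathbb{CH}$. To assemble $\mathbb{EQ}$, let a circuit compute an atom $e$ that is true exactly when $a$ and $b$ agree. Add $f_1\leftarrow{\sim}e,{\sim}f_3$, $\;f_2\leftarrow{\sim}f_1$ and $f_3\leftarrow{\sim}f_2$, and hide all outputs. ■

**Lemma 4.4.** *A library is (hierarchically) universal if and only if it (hierarchically) assembles $\mathbb{NOR}$, $\mathbb{CH}$ and $\mathbb{EQ}$. A library without positive body literals is universal if it assembles $\mathbb{NOR}$.*

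*Proof.* Any module $\mathbb Q=\langle R,I,O,H\rangle$ can be assembled hierarchically from these three. Use $\mathbb{CH}$ to choose the atoms of $O\cup H$ and a new atom $c$. Let a circuit read $c$ and all atoms of $\mathbb Q$. It computes an atom $t$ that is always true, and an atom $s$ that is true exactly when the atoms of $\mathbb Q$ form a stable model. Apply $\mathbb{EQ}$ to $(c,t)$ and to $(s,t)$, and hide all outputs outside $O$. Both claims now follow by replacement, the second with the help of Example 4.3. □

Modular equivalence of two given modules is decidable, and assemblies can be enumerated. Thus it is semidecidable whether a library assembles a given target. By Lemma 4.4, universality is semidecidable too.

### 4.2 The library theorem

**Theorem 4.5 (Library theorem).** *From a tile set $T$ and an integer $K\ge1$ one can compute a normal module $\mathbb U$, with the EVA property and without positive body literals, such that the following hold.*

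1. *If $T$ tiles a torus, then $\{\mathbb U\}$ is universal.*
2. *Otherwise, every assembly over $\{\mathbb U\}$ has either no stable models or more than $K$ of them.*

The proof is given in Section 4.3.

**Corollary 4.6.** *Fix any module $\mathbb Q$ that has a stable model. Given a normal module $\mathbb U$ with the EVA property and without positive body literals, it is undecidable whether $\{\mathbb U\}$ assembles $\mathbb Q$. It is also undecidable whether $\{\mathbb U\}$ is universal.*

*Proof.* Apply Theorem 4.5 with $K=|\mathrm{SM}(\mathbb Q)|$. Each of the two properties holds if and only if $T$ tiles a torus, and Theorem 3.2 applies. □

For instance, the target may be the program consisting of the single fact $a$. When $\{\mathbb U\}$ assembles it, the least number of copies needed is not bounded by any computable function of $\mathbb U$, since such a bound would allow an exhaustive search.

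In practice, the library is fixed and the target varies. This problem can be undecidable as well.

**Theorem 4.7.** *There is a normal module $\mathbb U_0$, with the EVA property and without positive body literals, such that it is undecidable whether $\{\mathbb U_0\}$ assembles a given module.*

Theorem 4.7 is proved in Appendix A by means of the same construction.

### 4.3 Proving the library theorem using periodic tilings

We would like the copies of $\mathbb U$ to arrange themselves into a tiled torus. The obstacle is that we do not control the wiring, as any input may read any visible atom of another copy. Our strategy has three parts.

First, groups of outputs can emit *noise*, and groups of inputs reject it. Noise that is not rejected gives extra stable models. The two kinds of groups are equal in number, so an assembly with few stable models must pair almost all of them off correctly. Second, a *probe* gives an extra stable model wherever the resulting network fails to close up into a square. Third, $\mathbb U$ contains a NOR gate, which could itself be used to suppress noise and probes. We therefore switch the gate on only in circumstances that cause more defects than it can conceal.

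We begin with networks that may have defects.

**Definition 4.8.** A *patchwork* over a tile set is a finite set of *cells* labelled by tiles, with two injective partial maps $\mathrm{east}$ and $\mathrm{north}$ on it. Whenever $\mathrm{east}(v)$ is defined, its west colour is the east colour of $v$. Whenever $\mathrm{north}(v)$ is defined, its south colour is the north colour of $v$. A cell $v$ is *faulty* unless $\mathrm{north}(\mathrm{east}(v))$ and $\mathrm{east}(\mathrm{north}(v))$ are defined and equal.

If no cell is faulty, the two maps are commuting permutations. For any cell $v$, the labels of the cells $\mathrm{north}^j(\mathrm{east}^i(v))$ then form a doubly periodic tiling.

**Lemma 4.9.** *From a tile set $T$ one can compute a tile set $T'$, with some tiles designated as* corners*, such that the following hold.*

1. *If $T$ tiles a torus, then $T'$ tiles a torus with a corner at $(0,0)$.*
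2. *Otherwise, $T'$ tiles no torus, and every patchwork over $T'$ has at least as many faulty cells as cells labelled by corners.*

The proof is in Appendix A.

Now fix an integer $K\geq 1$ and any tile set $T'$ with a possibly empty set of corners. Rename the colours so that they lie in $\{4,\dots,r\}$ and no west or east colour is also a south or north colour. Put $k=2r+1$ and $[j]=\{1,\dots,j\}$. A *pattern* is a subset of $[k]$. For each colour $c$, define

$$
\mathsf{probe}=[k]\setminus[2],\qquad \mathsf{echo}=[k]\setminus[3],\qquad
\mathrm{Noise}(c)=\{[k]\setminus\{i\}\mid i\in[k]\}\cup\{[k]\setminus[c]\}.
$$

The patterns in $\mathrm{Noise}(c)\cup\{\mathsf{probe},\mathsf{echo}\}$ are *critical for $c$*. Each has more than $k/2$ elements. No noise pattern has the size of $\mathsf{probe}$ or of $\mathsf{echo}$.

**Definition 4.10.** A *cell* of our module has a west and a south *socket*, each a list of $k$ inputs, and an east and a north *plug*, each a list of $k$ outputs. It also has a *label input* for every tile of $T'$.

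In an interpretation, the positions of the true atoms in the four lists form patterns $X_w,X_s,X_e,X_n$. The cell *admits* a tile $t$ unless exactly one label input is true and that input belongs to another tile. The cell *obeys* $t$ if the following conditions hold.

- **(C1)** $X_w\notin\mathrm{Noise}(t_w)$, $X_s\notin\mathrm{Noise}(t_s)$, and $(X_w,X_s)\ne(\mathsf{echo},\mathsf{echo})$.
- **(C2)** If $X_w$ or $X_s$ is $\mathsf{probe}$, then the plugs are determined as follows. The pattern $X_n$ is $\mathsf{echo}$ if $X_w=\mathsf{probe}$ and is empty otherwise. The pattern $X_e$ is $\mathsf{echo}$ if $X_s=\mathsf{probe}$ and is empty otherwise.
- **(C3)** If neither is $\mathsf{probe}$, then $(X_e,X_n)$ is $(\emptyset,\emptyset)$, or $(\mathsf{probe},\mathsf{probe})$, or $(X,\emptyset)$ with $X\in\mathrm{Noise}(t_e)$, or $(\emptyset,X)$ with $X\in\mathrm{Noise}(t_n)$.

**Definition 4.11.** The visible atoms of $\mathbb U=\mathbb U(T',K)$ are those of $D=5(4k+7)$ disjoint cells, two *gate inputs* $x,y$, three outputs $z,\mathsf{zero},\mathsf{one}$, and $F=2p+2K+1$ outputs called *alarms*. Here $p=D(2k+|T'|)+2$ is the number of inputs.

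An interpretation of the visible atoms is *quiet* if every cell has exactly one true label input and four empty patterns. Otherwise it is *loud*. It is *legal* if the following conditions hold.

- **(L1)** There are tiles $t^1,\dots,t^D$ such that the $i$th cell admits and obeys $t^i$, and $z$ is true exactly when all $t^i$ are corners and $x,y$ are false.
- **(L2)** The atom $\mathsf{zero}$ is false and $\mathsf{one}$ is true.
- **(L3)** If the interpretation is quiet, all alarms are false.

Let $A$ be the set of visible atoms. The module has a hidden atom $\bar a$ for each $a\in A$, and the rules

$$
\begin{aligned}
\bar a&\leftarrow{\sim}a &&\text{for } a\in A,\\
a&\leftarrow{\sim}\bar a &&\text{for each output } a\ne\mathsf{zero},\\
\mathsf{zero}&\leftarrow{\sim}\{\bar a\mid a\in X\},\ {\sim}(A\setminus X) &&\text{for each illegal } X\subseteq A \text{ with } \mathsf{zero}\notin X.
\end{aligned}
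$$

The first two groups of rules make $\bar a$ the complement of $a$ and choose the outputs other than $\mathsf{zero}$ freely. Every rule of the third group has ${\sim}\mathsf{zero}$ in its body. Hence $\mathsf{zero}$ is false, and that rule excludes $X$. The stable models of $\mathbb U$ therefore correspond bijectively to the legal interpretations, and $\mathbb U$ has the EVA property. From now on we ignore the atoms $\bar a$. By Theorem 3.1, the stable models of an assembly are the interpretations that are legal at every instance.

A tiling of $\mathbb Z_m\times\mathbb Z_n$ by $T'$, with $m,n\ge2$, gives a *torus assembly* with one instance at each position. The west socket of its $i$th cell reads, in order, the east plug of the $i$th cell of its western neighbour. South sockets read north plugs in the same way. Label inputs read the atoms $\mathsf{zero}$ and $\mathsf{one}$ of another instance, so that the only true label input of each cell is that of the tile at its position. All instances share the gate inputs $x,y$.

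**Lemma 4.12.** *A torus assembly has exactly one stable model for each input, and every instance is quiet in it.*

*Proof.* Each cell admits only the tile at its position. No plug carries noise, since the socket reading it would violate (C1). If a cell emits a probe, it does so on both plugs. By (C2), its eastern and northern neighbours then both send an echo to its north-eastern neighbour, which violates (C1). So there are no probes, and hence no echoes. Thus every instance is quiet, and (L1)–(L3) determine the remaining outputs. The resulting interpretation is legal at every instance. □

The next lemma gives an approximate converse for arbitrary wirings. A stable model of an assembly is *loud* if some instance is loud in it. Each cell of a quiet instance has one true label input, which we regard as its label. A quiet instance is *active* if all its cells are labelled by corners.

**Lemma 4.13.** *Consider an assembly over $\{\mathbb U\}$ that has $d$ loud stable models. Let $M$ be any of its stable models, with $b$ loud instances and $g$ active instances, and put $u=pb+2g+d$. Then*

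1. *$Fb\le u$, and*
2. *the cells of the quiet instances form a patchwork with at most $(4k+7)u$ faulty cells.*

The proof is in Appendix A. The library theorem follows from these lemmas.

*Proof of Theorem 4.5.* Compute $T'$ by Lemma 4.9 and let $\mathbb U=\mathbb U(T',K)$.

Suppose that $T$ tiles a torus. Take a torus assembly with a corner at $(0,0)$, and hide all outputs except the atom $z$ at that position. By Lemma 4.12 and (L1), the result is modularly equivalent to $\mathbb{NOR}$. By Lemma 4.4, $\{\mathbb U\}$ is universal.

Suppose that $T$ tiles no torus, and consider an assembly with a stable model $M$. The patchwork of Lemma 4.13 has at least $Dg$ cells labelled by corners. Lemma 4.9 gives $Dg\le(4k+7)u$, that is, $5g\le u$. Adding $Fb\le u$, we get $Fb+5g\le2pb+4g+2d$. Hence

$$
(2K+1)\,b+g\le 2d \tag{1}
$$

for every stable model $M$.

If $d=0$, then (1) gives $b=g=0$, and so $u=0$. The patchwork is then nonempty and has no faulty cell. Thus $T'$ tiles a torus, contrary to Lemma 4.9. Therefore $d\ge1$, and we may choose $M$ to be loud. Now $b\ge1$, and (1) gives $d>K$. □

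### 4.4 Comparison with earlier approaches

Assemblies resemble the solution-preserving definitions of Lagerkvist and Nordh (2019), for which universality is decidable. The main difference is that a definition may identify any two variables, whereas each atom of an assembly is the output of at most one instance. A new copy of $\mathbb U$ can constrain existing atoms only by introducing outputs that need constraining in turn.

The undecidability results of Kratko (1964) and Lustig and Vardi (2009) concern components with memory, which modules do not have. The closest result is that of Cook and Bruck (2005), where one-to-one wiring is part of the formalism. In our setting, atoms are Boolean and may be read any number of times, so one-to-one wiring has to be derived. Lemma 4.13 derives it from the number of stable models. Once it is available, describing a torus by two commuting injections is a standard device in finite satisfiability (see Börger et al. 1997).

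The result does not depend on the prohibition of positive recursion between modules. Since $\mathbb U$ has no positive body literals, the join of its instances is defined whenever their composition $\oplus$ in the style of Gaifman and Shapiro (1989) is. Theorem 4.5 therefore also holds for $\oplus$ and for the semantical join of Oikarinen and Janhunen (2008).

## 5 More on assemblies: two decidable cases

The construction of Section 4 uses the fact that outputs cannot be identified, and it uses cyclic wiring. In this section we remove each of these features in turn.

### 5.1 Libraries with an equality constraint

The module $\mathbb{EQ}$ makes two atoms agree without creating new outputs. In its presence we can compare atoms by their values in all stable models, as Geiger (1968) and Bodnarchuk et al. (1969) do for variables. Some care is needed to keep the join defined.

**Theorem 5.1.** *Given a library $\mathcal L$ containing $\mathbb{EQ}$ and a module $\mathbb Q$, it is decidable whether $\mathcal L$ assembles $\mathbb Q$, and whether it does so hierarchically. Universality and hierarchical universality are decidable for such libraries.*

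*Proof.* By Lemma 4.4, it suffices to give a computable bound on the number of instances needed for $\mathbb Q$. Let $\mathbb A\equiv_{\mathrm m}\mathbb Q$ be an assembly with stable models $M_1,\dots,M_N$, where $N=|\mathrm{SM}(\mathbb Q)|$.

The *column* of an atom $a$ is $\{j\mid a\in M_j\}$. The *type* of an instance $\sigma\mathbb P$ consists of $\mathbb P$ and the columns of $\sigma(a)$ for all $a\in\mathrm{At}(\mathbb P)$. The numbers of columns and types are computably bounded. A *wire* is an input of $\mathbb A$ or an output of one of its instances.

Give each atom a *rank*. If $\mathbb A$ is hierarchical, the inputs of $\mathbb A$ have rank $0$, and the outputs and hidden atoms of the $i$th instance have rank $i$. Otherwise, the rank of an atom is the position of its SCC in a topological order. In both cases, rank never decreases along a positive dependency edge. It strictly increases along an edge from an input of an instance to a head atom of that instance. In the second case this holds because a cycle through such an edge would contain outputs of two instances.

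For each column $c$ of a wire, choose a wire $w_c$ of least rank with that column. If $w_c$ is an output of an instance, also choose $w'_c$ of least rank among the wires with column $c$ that are not outputs of that instance, if there are any. Form a new assembly $\mathbb A'$ as follows.

1. Keep one instance of each type, and keep the instances that produce a chosen wire or an output of $\mathbb Q$.
2. In each kept instance, let an input with column $c$ read $w_c$. If $w_c$ is an output of this very instance, use $w'_c$, which then exists.
3. Consider the inputs of $\mathbb A$ and the outputs of kept instances. Add an instance of $\mathbb{EQ}$ for every two of these atoms, not necessarily distinct, that have the same column.
4. Hide all outputs except those of $\mathbb Q$.

Step 2 does not increase the rank of any input. Hence it creates no positive cycle through two instances, and it preserves a hierarchical order. The instances of $\mathbb{EQ}$ can be placed last. So $\mathbb A'$ is an assembly of computably bounded size with the same interface as $\mathbb A$.

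The restrictions of $M_1,\dots,M_N$ are stable models of $\mathbb A'$. They are distinct, since every column occurring in $\mathbb A$ occurs in $\mathbb A'$. Conversely, a stable model of $\mathbb A'$ gives a single value to all its wires of each column. Extend it to $\mathbb A$ by letting each discarded instance copy a kept instance of the same type. By Theorem 3.1, the extension is some $M_j$. Thus $\mathbb A'\equiv_{\mathrm m}\mathbb A$. □

### 5.2 Assemblies without recursion between modules

Hierarchical assemblies can be evaluated bottom-up, in the manner of the splitting-set theorem (Lifschitz and Turner 1994). For them, universality is decidable without any assumption on the library.

**Theorem 5.2.** *It is decidable whether a given library $\mathcal L$ is hierarchically universal.*

*Proof.* By replacement, $\mathcal L$ is hierarchically universal if and only if it hierarchically assembles $\mathbb{EQ}$ and $\mathcal L\cup\{\mathbb{EQ}\}$ is hierarchically universal. The second condition is decidable by Theorem 5.1. We decide the first by a finite game.

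Use the triples $\gamma=(\gamma_0,\gamma_1,\gamma_2)\in\{0,1\}^3$ as atoms. For a set $\Gamma$ of triples, let $\Gamma[j]=\{\gamma\in\Gamma\mid\gamma_j=1\}$. A *refuter* for $\Gamma$ is a hierarchical assembly over $\mathcal L$ whose inputs lie in $\Gamma$ and which has exactly one, exactly one, and no stable model when they are set according to $\Gamma[0]$, $\Gamma[1]$, and $\Gamma[2]$, respectively.

An assembly hierarchically realizing $\mathbb{EQ}$ is, after renaming, a refuter for $\Gamma^*=\{(0,1,0),(0,1,1)\}$. Conversely, take two copies of a refuter for $\Gamma^*$, exchange the two triples in one copy, and hide all outputs. This assembles $\mathbb{EQ}$. It remains to decide which sets have refuters.

A *move* at $\Gamma$ consists of an instance $\mathbb P$ of a library module with inputs in $\Gamma$ and fresh other atoms, together with stable models $Y_0,Y_1$ of $\mathbb P$ whose inputs agree with $\Gamma[0]$ and $\Gamma[1]$. A *reply* is a pair $(j,Z)$, where $j\in\{0,1,2\}$, $Z$ is a stable model of $\mathbb P$ whose input agrees with $\Gamma[j]$, and $Z\ne Y_j$ if $j<2$. Viewing models as truth assignments, put

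$$
\rho(\gamma)=(\gamma_0,\gamma_1,\gamma_j)\ \text{ for }\gamma\in\Gamma,\qquad
\rho(a)=(Y_0(a),Y_1(a),Z(a))\ \text{ for each output } a \text{ of }\mathbb P.
$$

The reply *leads to* the image $\Gamma'$ of $\rho$. Let $\mathcal W$ be the least family that contains $\Gamma$ whenever there is a move at $\Gamma$ all of whose replies lead into $\mathcal W$. There are $2^8$ sets and, up to renaming, finitely many moves. So $\mathcal W$ is computable. We claim that $\Gamma\in\mathcal W$ if and only if $\Gamma$ has a refuter.

Suppose that a move puts $\Gamma$ into $\mathcal W$. By induction, each reply leads to a set $\Gamma'$ with a refuter. Append a copy of each such refuter to $\mathbb P$, letting each of its inputs read a preimage under $\rho$. If the input is $\Gamma[i]$ with $i<2$ and $\mathbb P$ has the model $Y_i$, every copy sees its own $\Gamma'[i]$ and has exactly one stable model. Every other case on the three inputs is a reply. The copy for that reply sees $\Gamma'[2]$ and has no stable model. So the result is a refuter for $\Gamma$.

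Conversely, suppose that $\Gamma$ has a refuter, and use induction on its number of instances. Its first instance $\mathbb P$ forms a move with the restrictions of the unique stable models for $\Gamma[0]$ and $\Gamma[1]$. For any reply $(j,Z)$, the model $Z$ does not extend to a stable model of the refuter on input $\Gamma[j]$, whereas $Y_0$ and $Y_1$ extend uniquely. Thus there are further instances. With their external inputs renamed by $\rho$, they form a smaller refuter for $\Gamma'$. Hence every reply leads into $\mathcal W$, and $\Gamma\in\mathcal W$. □

## 6 Conclusions

We have studied which ground programs can be obtained from a finite module library by renaming, joining and hiding, up to modular equivalence.

1. For every fixed target with a stable model, the question is undecidable, even for libraries of one normal module. Universality of such libraries is undecidable too, so there is no effective analogue of Post's criterion for modules.
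2. There is a single module from which an undecidable set of targets can be assembled.
3. Both problems are decidable for libraries containing an equality constraint. Universality is also decidable for hierarchical assemblies. Its undecidability thus rests on negative recursion between modules, the feature by which the module theorem goes beyond the splitting-set theorem.

Three questions remain open. We do not know whether it is decidable that a library has an assembly without stable models. We do not know whether hierarchical assembly is decidable for arbitrary libraries and targets. Finally, our proof counts stable models, so it does not apply to the weaker equivalence that compares only the sets of their visible parts.

## Appendix A Proofs

**Proof of Lemma 4.9.** A tile of $T'$ is a tuple $(t,\alpha,\beta,\xi,\eta)$, where $t\in T$, $\alpha$ and $\beta$ are colours of $T$, and $\xi,\eta\in\{0,1\}$. We require $\alpha=t_w$ if $\xi=1$, and $\beta=t_s$ if $\eta=1$. Its west and east colours are $(t_w,\alpha,\eta)$ and $(t_e,\alpha,\eta)$. Its south and north colours are $(t_s,\beta,\xi)$ and $(t_n,\beta,\xi)$. Thus $\alpha,\eta$ are constant along rows, and $\beta,\xi$ are constant along columns. Corners are the tiles with $\xi=\eta=1$.

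Given a torus tiling by $T$, put $\xi=1$ exactly in column $0$ and $\eta=1$ exactly in row $0$. In each row, let $\alpha$ be the west colour in column $0$. In each column, let $\beta$ be the south colour in row $0$. This proves the first claim.

Now suppose that $T$ tiles no torus. Then neither does $T'$, as we see by taking first components. Let $v$ be a cell of a patchwork labelled by a corner. Let $m\ge1$ be least such that $\mathrm{east}^m(v)$ is undefined or has $\xi=1$. Let $n\ge1$ be least such that $\mathrm{north}^n(v)$ is undefined or has $\eta=1$. These numbers exist, since the orbit of $v$ under an injective partial map on a finite set either stops or returns to $v$.

Put $v_{i,j}=\mathrm{north}^j(\mathrm{east}^i(v))$, and let *row $j$* consist of the cells $v_{i,j}$ with $0\le i<m$. Row $0$ exists. If rows $0,\dots,j$ have no faulty cell, induction shows that row $j+1$ exists and that $\mathrm{east}(v_{i,j+1})=v_{i+1,j+1}$ for $i<m$.

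Suppose that rows $0,\dots,n-1$ have no faulty cell. Then $v_{m,0}$ and $v_{0,n}$ exist, so they have $\xi=1$ and $\eta=1$, respectively. For $j<n$, the cells $v_{0,j}$ and $v_{m,j}$ both have $\xi=1$ and share $\alpha$. Their first components therefore have the same west colour. Likewise, for $i<m$, the first components of $v_{i,0}$ and $v_{i,n}$ have the same south colour. Hence $T$ tiles $\mathbb Z_m\times\mathbb Z_n$, a contradiction.

So there is a first row $j<n$ with a faulty cell $v_{i,j}$. Assign this cell to $v$. By the choice of $m$ and $n$, we recover $v$ from it by moving south until $\eta=1$ and then west until $\xi=1$. These moves are determined because the two maps are injective. Distinct corner cells thus receive distinct faulty cells. □

For Lemma 4.13 we need to know when one socket can reject all the noise of a plug.

**Lemma A.1.** *Let $c,c'$ be colours and $\varphi$ a partial map from $[k]$ to $[k]$. If $\varphi^{-1}(X)$ is critical for $c$ for every $X\in\mathrm{Noise}(c')$, then $\varphi$ is a permutation of $[k]$ and $c=c'$.*

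*Proof.* The complement of a critical pattern is a singleton or a set $[j]$ with $2\le j\le r$. So it is nonempty, and it contains $k$ only if it equals $\{k\}$.

Let $B$ be the set on which $\varphi$ is undefined. The complement of $\varphi^{-1}([k]\setminus\{i\})$ is $B_i=B\cup\varphi^{-1}(i)$. The sets $B_i$ cover $[k]$, so one of them equals $\{k\}$. Hence $B\subseteq\{k\}$. If $B=\{k\}$, every $B_i$ would equal $\{k\}$, and they would not cover $[k]$. Thus $\varphi$ is total and every $\varphi^{-1}(i)$ is nonempty, so $\varphi$ is a permutation.

The preimage of $[k]\setminus[c']$ now has $k-c'\le k-4$ elements. The only pattern critical for $c$ that is this small is $[k]\setminus[c]$. Hence $c=c'$. □

**Proof of Lemma 4.13.** Let $V$ be the set of cells of the instances that are quiet in $M$. In this proof, sockets and plugs are those of cells in $V$. Each has the colour of the corresponding edge of its cell's label, and each has the empty pattern in $M$. An atom is *watched* if it is read by a loud instance or by a gate input of an active instance. At most $pb+2g$ atoms are watched.

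*Step 1: modifying $M$.* Let $M'$ differ from $M$ only on unwatched atoms that belong to plugs or are alarms of loud instances. Suppose that $M\subseteq M'$ or $M'\subseteq M$. We claim that $M'$ is a stable model if every cell of $V$ obeys its old label in $M'$.

An instance that is loud in $M$ has changed at most its alarms, so it stays loud and legal. Consider an instance that is quiet in $M$. The set of true label inputs of each cell has only grown or only shrunk, so it has not become a different singleton. The cell therefore still admits its old label. With these labels, the value of $z$ is still correct, since either some label is not a corner or the gate inputs are unchanged. The constants are unchanged and the alarms are false. This proves the claim.

Note also that a cell obeys its label if its plugs are empty and neither socket sees a pattern critical for its colour.

*Step 2: noise and alarms.* A *source* is a plug, or a set consisting of one alarm of a loud instance. There are $2|V|+Fb$ sources, and they are pairwise disjoint. A socket *serves* a source if more than $k/2$ of its inputs read atoms of that source. Each of the $2|V|$ sockets serves at most one source. A socket is *linked* to a plug if they have the same colour and its inputs read the atoms of the plug bijectively.

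Call a source *deficient* if no socket serves it, or if it is a plug served by exactly one socket and that socket is not linked to it. We show that a deficient source without watched atoms yields a loud stable model that differs from $M$ on a nonempty subset of that source and nowhere else.

For an alarm, change its value. For a plug of colour $c'$, make it carry a pattern from $\mathrm{Noise}(c')$. If a socket serves the plug, Lemma A.1 lets us choose this pattern so that the socket does not see a critical one. A socket that does not serve the source sees at most $k/2$ true inputs, which is not critical either. The cell emitting the noise satisfies (C3). By Step 1 we obtain a stable model. It is loud at the instance that owns the source.

Different sources yield different models, so at most $d$ deficient sources are free of watched atoms. Hence there are at most $u$ deficient sources. At least $Fb$ sources are served by no socket. This proves $Fb\le u$.

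*Step 3: the patchwork.* Call a plug *good* if exactly one socket serves it and that socket is linked to it. Call that socket good too. Good plugs and good sockets correspond bijectively. So the number $s$ of plugs that are not good equals the number of sockets that are not good.

At least $s-u$ of these $s$ plugs are not deficient. Each of them is served by at least two sockets, none of which is good. Therefore $2(s-u)\le s$, that is, $s\le2u$.

If the east plug of $v\in V$ is good, let $\mathrm{east}(v)$ be the cell whose socket serves it. This is a west socket, because it has the colour of the plug. Define $\mathrm{north}(v)$ in the same way. Both maps are injective and respect colours, so $V$ is a patchwork.

*Step 4: probes.* Call a plug *clean* if it is good, has no watched atom, and has no atom read by a socket that is not good. The only socket that reads atoms of a clean plug is then its linked socket. At most $s+u+ks\le(2k+3)u$ plugs are not clean.

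Call a cell $v$ *clean* if its two plugs are clean and so are the north plug of $\mathrm{east}(v)$ and the east plug of $\mathrm{north}(v)$. By injectivity, a plug takes part in this condition for at most two cells. Hence at most $(4k+6)u$ cells are not clean.

Let $v$ be clean and faulty. Then $\mathrm{north}(\mathrm{east}(v))$ and $\mathrm{east}(\mathrm{north}(v))$ are defined and distinct. Make both plugs of $v$ carry $\mathsf{probe}$. If the west socket of $\mathrm{east}(v)$ now sees $\mathsf{probe}$, make the north plug of that cell carry $\mathsf{echo}$. If the south socket of $\mathrm{north}(v)$ sees $\mathsf{probe}$, make the east plug of that cell carry $\mathsf{echo}$. Neither of these two cells is $v$, since an instance cannot read its own outputs.

All changed plugs are clean. Every socket therefore sees a pattern of size $0$, $k-2$ or $k-3$, and so none sees noise. Only the south socket of $\mathrm{north}(\mathrm{east}(v))$ and the west socket of $\mathrm{east}(\mathrm{north}(v))$ can see $\mathsf{echo}$, and they belong to different cells. Thus (C1) holds at every cell of $V$. Conditions (C2) and (C3) hold by construction, also when $\mathrm{east}(v)=\mathrm{north}(v)$.

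By Step 1 we obtain a loud stable model, in which $v$ is the only cell of $V$ that emits a probe. So there are at most $d$ clean faulty cells. Altogether, at most $(4k+6)u+d\le(4k+7)u$ cells are faulty. □

For Theorem 4.7 we use the customary simulation of a Turing machine by tiles.

**Lemma A.2.** *There is a tile set $T_0$ for which it is undecidable whether a given word of at least two tiles occurs horizontally in a doubly periodic tiling.*

*Proof.* Fix a deterministic Turing machine whose halting problem on nonempty inputs is undecidable. We may assume that it never leaves the left end of its tape, and that its initial state $q_0$ is not halting and is never re-entered.

Fill $\mathbb Z^2$ with walls $\#$, padding symbols $\diamond$, tape symbols, and heads, a head being a pair of a state and a tape symbol. Each entry may also be marked. Impose the following conditions, all of which can be checked in $3\times2$ windows.

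- In each row, all entries are marked or none is.
- The right neighbour of $\diamond$ is $\diamond$ or $\#$.
- Every head in a marked row is in a halting state.
- The row above an unmarked row arises from it by one step of the machine. Walls and halted heads stay in place, and $\diamond$ is treated as, and replaced by, a blank. Heads may not collide or enter a wall.

For an input $a_1\dots a_n$, consider the unmarked word $\#\,(q_0,a_1)\,a_2\dots a_n\,\diamond$. If the machine halts, pad its computation to sufficient width, mark the last row, and repeat this rectangle. The word then occurs in a doubly periodic filling.

Conversely, in a doubly periodic filling the word is followed by padding and a wall. The rows above it simulate the machine between the two walls until a marked row is reached. Such a row is reached, because periodicity makes $q_0$ recur. So the machine halts.

Let $T_0$ consist of the permitted windows, with their overlaps as colours. Doubly periodic fillings correspond to doubly periodic tilings. The word above occurs in such a filling if and only if one of finitely many computable words of tiles occurs in such a tiling. □

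**Proof of Theorem 4.7.** Let $\mathbb U_0=\mathbb U(T_0,1)$, with no tile designated as a corner, and let $h$ be its number of outputs.

For a word $\tau=\tau_1\dots\tau_n$ of tiles with $n\ge2$, form an assembly $\mathbb S_\tau$ of $n$ instances in a row. Consecutive instances are connected as in a torus assembly. Label and gate inputs read constants of another instance in the row, so that the cells of the $j$th instance are labelled $\tau_j$. The remaining sockets read fresh input atoms. Only the plugs that are not read within the row remain visible outputs.

Call a module $\mathbb Q$ a *complement* of $\mathbb S_\tau$ if

- its inputs are the outputs of $\mathbb S_\tau$ and its outputs are the inputs of $\mathbb S_\tau$,
- $\mathbb S_\tau\sqcup\mathbb Q$ has exactly one stable model, and
- $\mathbb Q$ has at most $2^{7(n+6)h}$ stable models.

With hidden atoms renamed apart, the join is defined, since $\mathbb S_\tau$ has no positive body literals. The conditions depend only on the interface and the multiplicities of $\mathbb Q$, and any multiplicities can be realized by a choice rule and constraints. Hence we can compute a finite list of all complements up to $\equiv_{\mathrm m}$. By Lemma A.2, it suffices to show that $\tau$ occurs in a doubly periodic tiling if and only if $\{\mathbb U_0\}$ assembles some complement.

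Suppose that it assembles a complement. Joining that assembly with $\mathbb S_\tau$ gives an assembly with exactly one stable model. In Lemma 4.13 we have $g=0$ and $d\le1$, so $(2p+3)b\le pb+1$. Hence $b=0$, and then $d=0$ and $u=0$. There is no faulty cell, and by Step 3 of that proof every plug is good. In particular, the first cells of the instances of $\mathbb S_\tau$ are consecutive under $\mathrm{east}$. So $\tau$ occurs in a doubly periodic tiling.

Conversely, take a torus tiling that contains $\tau$ and has both periods at least $n+8$. Form its torus assembly, but wire the $n$ instances at the occurrence as in $\mathbb S_\tau$. Let the label and gate inputs of the other instances read constants from outside the occurrence. The proof of Lemma 4.12 shows that there is exactly one stable model. After hiding, the instances outside the occurrence form an assembly $\mathbb B$ satisfying the first two conditions for a complement.

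For the third condition, consider any stable model of $\mathbb B$, and measure distance from the occurrence in the maximum norm. An instance at distance at least $2$ has its eastern, northern and north-eastern neighbours in $\mathbb B$. As in Lemma 4.12, it emits neither noise nor probes. Hence an instance at distance at least $3$ has empty plugs. An instance at distance at least $4$ is therefore quiet, which fixes all its outputs.

The stable model is thus determined by the outputs at the $7(n+6)$ positions within distance $3$, which include the inputs of $\mathbb B$. So $\mathbb B$ has at most $2^{7(n+6)h}$ stable models, and it is a complement. □
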